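# Minimax Structured Mediation Analysis With Sparse Unobserved Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many subjects are needed to remove unobserved confounding from an image mediation analysis. In the BASMU model of Xu, Yang and Kang, a latent smooth field enters both the image and the outcome. With $n$ subjects, their identifiability result allows the field to act on the outcome through $m=o(n)$ voxels. We determine the minimax rate for the Natural Indirect Effect (NIE), the Natural Direct Effect (NDE) and the mediator coefficient. For a periodic Matérn field of smoothness $\tau$ in dimension $d$, a coefficient with $L$ basis functions, and at least a constant multiple of $mL$ voxels, the squared rate is
$$
\min\left[1,\ \frac{m^{2+4\tau/d}L^{1+4\tau/d}}{n}\left\{\log L+\sqrt{m\log L}+\frac{m}{\log(em)}\right\}\right].
$$
The upper and lower bounds match up to constants, without any separation or signal-strength condition on the confounded voxels. Estimation therefore needs far stronger sparsity than identification, and smoother confounders are harder to remove. We give a polynomial-time two-stage estimator that attains the rate without knowing $m$. We also show that consistent estimation is impossible, even for $m=1$, when the field is truncated to the same basis as the coefficient.

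## 1 Introduction

Image mediation analysis splits the effect of an exposure into a part that passes through an image and a part that does not. Xu, Yang and Kang (2024) proposed BASMU to protect this split against unobserved confounding. Their model lets the subject-specific smooth component of the image affect the outcome through a coefficient $\nu$. They prove identifiability when $\nu$ is sparse or low-rank, treating the subject-specific fields as parameters. They also express the bias of their estimator through the error in the fitted confounding term. How small any method can make the final error is left open.

Existing theory on latent confounding covers two neighboring settings. With many treatments or mediators, a low-dimensional confounder can be removed when enough causal effects vanish (Guo, Ćevid and Bühlmann, 2022; Miao et al., 2023; Yuan and Qu, 2023). In spatial regression, identifiability of a scalar slope depends on the covariance model (Tang, Li and Li, 2026), and a smoother confounder makes the slope easier to recover (Datta and Stein, 2025; Huang, 2026). In BASMU the causal coefficient is the smooth object, and the sparsity belongs to the confounding.

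The closest statistical results concern outliers. Donoho and Stark (1989) separate a band-limited signal from spikes when the product of bandwidth and spike count is small. Schur and Peters (2024) treat sparse confounding of time series as outliers, and bound the error for a fixed-dimensional effect. Kotekal and Gao (2024) find the minimax rate for a scalar location when some independent Gaussian observations have shifted means. In BASMU the background is a function, the spikes may cluster, and the noise is correlated and grows at fine scales. None of these results gives the rate.

We determine that rate, including its logarithmic factors. The hardest case is a single cluster of $m$ confounded voxels that imitates one smooth bump of the causal coefficient. Our estimator searches locally for the coarsest resolution at which such an imitation fails.

Section 2 states the model and results, Section 3 describes the estimator, and Section 4 discusses limitations. The proofs are in the Supplementary Materials.

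## 2 Structured Mediation With Sparse Confounding Framework

Let $\mathcal S$ be the regular grid of $p=P^d$ voxels on the unit torus, with $P$ a power of two. Write $\langle f,g\rangle=p^{-1}\sum_s f(s)\overline{g(s)}$, with norm $\|\cdot\|$. The Fourier basis is $e_\omega(s)=e^{2\pi \mathrm i\,\omega\cdot s}$, for integer vectors $\omega\in(-P/2,P/2]^d$.

Subject $i=1,\dots,n$ has exposure $X_i$, covariates $\mathbf C_i\in\mathbb R^q$, image $M_i$ and outcome $Y_i$. The BASMU equations are
$$
\begin{aligned}
M_i(s)&=\alpha(s)X_i+\xi(s)^{\rm T}\mathbf C_i+\eta_i(s)+\epsilon_{M,i}(s),\\
Y_i&=\langle\beta,M_i\rangle+\gamma X_i+\zeta^{\rm T}\mathbf C_i+\langle\nu,\eta_i\rangle+\epsilon_{Y,i}.
\end{aligned}\tag{1}
$$
The unobserved fields $\eta_i$ and the errors are independent, centered and Gaussian. We have $\operatorname{Var}\epsilon_{Y,i}=\sigma_Y^2>0$ and $\operatorname{Var}\langle f,\epsilon_{M,i}\rangle=\sigma_M^2\|f\|^2$. The latter is the scaling of the voxel integrals in BASMU. Under its causal assumptions, the NIE per unit of exposure is $\mathcal E=\langle\alpha,\beta\rangle$ and the NDE is $\gamma$.

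**Assumption 1.** (i) The $\eta_i$ have a common covariance operator $K$ with $Ke_\omega=\lambda_\omega e_\omega$ and
$$
c_0\le\lambda_\omega(1+|\omega|)^{r}\le c_0^{-1},\qquad r=2\tau+d,\quad\tau>0.
$$
Both $K$ and $\sigma_M>0$ are known. (ii) The design $(\mathbf X,\mathbf C)$ is fixed, with rank $q+1\le n/2$. The residual sum of squares of $\mathbf X$ on $\mathbf C$ is at least $c_0n$.

*Remark.* Part (i) holds for the periodized Matérn kernel of smoothness $\tau$, uniformly in $p$. It says that the Gaussian process prior on $\eta_i$ is correctly specified.

For an integer $1\le N<P/2$, let $\mathcal V_L$ be the space of real functions spanned by $\{e_\omega:|\omega|\le N\}$. Its dimension is $L\asymp N^d$, with $L\ge3$. Let $\Pi$ be the projection onto it. The parameter space $\Theta(m,L)$ is defined by
$$
\beta\in\mathcal V_L,\qquad \|\nu\|_0\le m,\qquad \|\alpha\|\le1,\qquad v:=\operatorname{Var}(Y_i)\le1 .
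$$
Constants $c,C$ depend only on $d,\tau,c_0,\sigma_M$ unless stated otherwise.

### 2.1 Structured Mediation When the Effects Cannot Be Separated

**Proposition 1.** *Under Assumption 1, every estimator satisfies $\sup\Pr(|\widehat{\mathcal E}-\mathcal E|\ge c)\ge1/3$ over the parameter space in each of the following cases:*

*(i) the sparsity of $\nu$ is replaced by $\nu\in\mathcal V_L$;*

*(ii) $K$ is replaced by its truncation $K\Pi$, and $m\ge1$;*

*(iii) $L\le n$, $m\le p$ and $mL\ge Cp(\log n)^d$.*

*Remark.* There is no conflict with Proposition 1 of Xu, Yang and Kang (2024). That result distinguishes fixed values of $(\eta_1,\dots,\eta_n)$, each of which is observed only once and with noise. Case (i) is an instance of the non-identification described by D'Amour (2019). Case (ii) is the truncation used in the BASMU simulations. It shows that the information separating $\beta$ from $\nu$ lies in the discarded frequencies.

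### 2.2 Minimax Analysis With Sparse Unobserved Confounding

Put $\ell=\log L$ and
$$
W(k)=\ell+\sqrt{k\ell}+\frac{k}{\log(ek)},\qquad
\psi_n^2=\frac{m^{2r/d}L^{2r/d-1}}{n}\,W(m).
$$

**Theorem 1.** *Let Assumption 1 hold. There is a constant $C_0$ such that the following statements hold whenever $1\le m\le n$ and $p\ge C_0mL$.*

*(i) Every estimator satisfies*
$$
\sup_{\Theta(m,L)}\Pr\{|\widehat{\mathcal E}-\mathcal E|\ge c(\psi_n\wedge1)\}\ge1/3 .
$$
*The same bound holds for $|\widehat\gamma-\gamma|$ and for $\|\widehat\beta-\beta\|$.*

*(ii) For each $\delta\in(0,1)$, the estimator of Section 3, whose tuning depends on $\delta$ but not on $m$, satisfies*
$$
\sup_{\Theta(m,L)}\Pr\{|\widehat{\mathcal E}-\mathcal E|+|\widehat\gamma-\gamma|+\|\widehat\beta-\beta\|>C_\delta(\psi_n\wedge1)\}\le\delta .
$$

*Remark.* When $L\le n$, Proposition 1(iii) shows that the condition $p\ge C_0mL$ is needed for consistency, up to a factor of order $(\log n)^d$.

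*Implications.*

(a) Uniformly consistent estimation is possible if and only if $\psi_n\to0$. For $m\ge\log^2L$, this reads
$$
m^{3+4\tau/d}L^{1+4\tau/d}=o\{n\log(em)\}.
$$
For the nominal values $\tau=0.2$ and $d=2$ of the BASMU simulations, the left side is $m^{3.4}L^{1.4}$. For every $\tau$, consistency already fails at $m\asymp n^{1/3}$.

(b) One confounded voxel at an unknown location raises the squared error for $\beta$ from order $L/n$ to order $L^{1+4\tau/d}(\log L)/n$.

(c) The rate worsens as $\tau$ grows. A smoother field is easier to estimate, but its values at a few points imitate a smooth average more closely.

(d) All three terms of $W(m)$ are needed. The first dominates for $m\le\ell$, the second from there up to order $\ell\log^2\ell$, and the third beyond.

## 3 Two-stage Estimation

Write $\Sigma=K+\sigma_M^2I$ and $R=K\Sigma^{-1}$. Let $\widetilde M_i,\widetilde Y_i$ be the least squares residuals on $(X_i,\mathbf C_i)$, and let $n'=n-q-1$. Define
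$$
\widehat v=\frac1{n'}\sum_i\widetilde Y_i^2,\qquad \varepsilon^2=\frac{\widehat v}{n'},\qquad Z=K^{-1}\frac1{n'}\sum_i\widetilde Y_i\widetilde M_i .
$$
The image $Z$ has mean $R^{-1}\beta+\nu$, which is a band-limited background plus $m$ spikes. Stage 1 estimates the background robustly. Stage 2 subtracts the contribution of the spikes.

**Blocks and cells.** Partition the torus into dyadic cubes $B$, called blocks, of side $H\asymp1/N$. At each level $k\in\{1,2^d,4^d,\dots,\bar k\}$, where $\bar k=pH^d$, split a block into $k$ congruent cells.

Fix a smooth function that is positive on $(0,1)^d$ and zero elsewhere. Rescale it to cell $j$, sample it at the voxel centers, and normalize it to a weight $\phi_j$ with $\langle\phi_j,1\rangle=1$. Set
$$
\sigma_k^2=\varepsilon^2\langle\phi_1,K^{-2}\Sigma\phi_1\rangle,\qquad t_k=C_1\varepsilon L^{r/d+1/2}k^{r/d}\sqrt{W(k)} .
$$

**The local estimate $\theta_B(z)$ for an image $z$.** Start with $\theta$ equal to the median of $z$ on $B$. Let $\bar t$ be the least of $t_1,2t_1,4t_1,\dots$ that is at least $4\sqrt{\bar k}\,t_{\bar k}$. For $t=\bar t,\bar t/2,\dots,t_1$, do the following.

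1. Take the largest level $k$ with $t_k\le t$. Compute $z_j=\langle z,\phi_j\rangle$ and their mean $\bar z$.
2. If $k^{-1}\sum_j(z_j-\bar z)^2\le\sigma_k^2+t^2/4$, move $\theta$ to the point of $[\theta-\pi t,\theta+\pi t]$ nearest to $\bar z$.
3. Otherwise, replace $\theta$ by $\theta+t\operatorname{Arg}\sum_j e^{\mathrm i(z_j-\theta)/t}$.

**Stage 1.** Fix a smooth even function $\Psi$ that equals one on $\{|x|\le1\}$ and vanishes outside $\{|x|<2\}$. Let $V$ be convolution over the grid with $\sum_{\omega\in\mathbb Z^d}\Psi(\omega/N)e_\omega$. Starting from $\widehat g=0$, repeat $\lceil\log_2n\rceil$ times
$$
\widehat g\leftarrow V\Big\{\widehat g+\sum_B\theta_B(Z-\widehat g)\,1_B\Big\}.
$$

**Stage 2.** Let $\{\chi_B\}$ be a nonnegative partition of unity, made by rescaling and translating one smooth bump, with $\chi_B$ supported in the tripled block $3B$. Put $w_B=\Pi R\{\chi_B(Z-\widehat g)\}$ and $\vartheta=C_2t_1/L$. Let $\widehat\beta$ be the projection of
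$$
\Pi RZ-\sum_B\big(1-\vartheta/\|w_B\|\big)_+w_B \tag{2}
$$
onto the ball of radius $1/\sigma_M$.

Obtain $\widehat\alpha$ by projecting the least squares estimate of $\alpha$ onto the unit ball of $\mathcal V_L$, and set $\widehat{\mathcal E}=\langle\widehat\alpha,\widehat\beta\rangle$. Finally, $\widehat\gamma$ is the coefficient of $\mathbf X$ in the regression of $\mathbf Y$ on $(\mathbf X,\mathbf C)$, minus $\widehat{\mathcal E}$. The proof fixes $H$, $C_1$ and $C_2$, in that order. Given $Z$, the two stages take $O\{(L+\log n)p\log p\}$ operations.

Estimating a null mean from the empirical characteristic function is due to Jin and Cai (2007), and the resulting logarithmic gain was made sharp by Kotekal and Gao (2024). Wang, Yang and Tsybakov (2024) use related statistics under correlated noise. Doubling the frequency to unwrap a phase is a standard device in phase estimation. The outer iteration follows the sampling algorithms of Feichtinger and Gröchenig (1992).

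## 4 Conclusion and Discussion

Sparsity of $\nu$ does allow the mediation effects to be estimated, at the rate given in Theorem 1. The analysis must keep the frequencies of the image beyond those used for $\beta$.

The result has several limitations. It assumes a periodic grid, Gaussian fields, a known kernel and an exactly band-limited $\beta$. The lower bounds carry over to larger models, but the upper bound need not. The narrow range of $p$ between Theorem 1 and Proposition 1(iii) remains open. The tuning constants are not optimized, and we have not evaluated the estimator numerically.

# Supplementary Materials

## S1 Table of Notation

| Notation | Description |
|---|---|
| $\delta_x$ | $p$ times the indicator of voxel $x$ |
| $\Vert f\Vert_1$ | $p^{-1}\sum_s\lvert f(s)\rvert$ |
| $\Vert f\Vert_{(t)}^2$ | $\sum_\omega(1+\lvert\omega\rvert)^{2t}\lvert\langle f,e_\omega\rangle\rvert^2$ |
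| $\Vert f\Vert_K^2$ | $\langle f,Kf\rangle$ |
| $\langle f,g\rangle_*$ | $\langle Rf,\Sigma Rg\rangle$, with norm $\Vert\cdot\Vert_*$ |

Since $r>d$, we have $\sum_\omega\lambda_\omega\le C$. Hence
$$
\|Rf\|\asymp\|f\|_{(-r)}\asymp\|f\|_*\le\|f\|_K\le C\|f\|_1. \tag{S.1}
$$

## S2 Proof of Proposition 1

We first describe a submodel that is used for all lower bounds. Given $g\in\mathcal V_L$ and $\nu$, set
$$
\alpha\equiv1,\quad \beta=-Rg,\quad \gamma=-\mathcal E,\quad \xi=0,\quad\zeta=0,\quad \mu=\nu-g .
$$
Then $\mathcal E=-\lambda_0(\lambda_0+\sigma_M^2)^{-1}\langle g,1\rangle$. The centered images $M_i^0=M_i-X_i$ have law $\mathcal N(0,\Sigma)$. Gaussian conditioning gives
$$
Y_i\mid M_i\sim\mathcal N(\langle R\mu,M_i^0\rangle,\varsigma^2),\qquad
\varsigma^2=\sigma_Y^2+\sigma_M^2\langle\nu,R\nu\rangle,\qquad v=\varsigma^2+\|\mu\|_*^2. \tag{S.2}
$$

Call $(g,\nu)$ *admissible* if $\|\nu\|_K\le1/2$ and $\|\mu\|_K\le1/2$. As $\sigma_M^2R\preceq K$, we can then choose $\sigma_Y>0$ to make either $\varsigma^2=1/2$ or $v=1$. Both choices give $v\le1$. With $\varsigma^2=1/2$, Pinsker's inequality bounds the total variation between the data laws by
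$$
\mathrm{TV}(\mathbb P_\mu,\mathbb P_{\mu'})\le\sqrt n\,\|\mu-\mu'\|_* . \tag{S.3}
$$

We use Le Cam's bound in the following form. Suppose two priors have constant NIEs that differ by $2t$, and their mixtures are within total variation $1/3$. Then every estimator errs by at least $t$ with probability at least $1/3$ at some parameter.

In each case, we compare $(g,\nu)=(0,0)$ with a pair satisfying $\langle g,1\rangle=a$, for a small constant $a$. Admissibility follows from (S.1).

For (i), take $g=\nu\equiv a$, so that $\mu=0$.

For (ii), take $\nu=a\delta_0$ and $g=\Pi\nu$. Formula (S.2) also holds for $K\Pi$, and now $R\mu=0$.

For (iii), the hypothesis forces both $m$ and $L$ to exceed a large constant. Let $N'=\lfloor N/\sqrt d\rfloor$ and $\rho=(m^{1/d}-1)/(2P)<1/2$. With $T_{N'}$ the Chebyshev polynomial, put
$$
F(x)=T_{N'}(\cos\pi x/\cos\pi\rho)^2 .
$$
This is a nonnegative trigonometric polynomial of degree $N'$, so its mean is at least $F(0)/(2N'+1)$. Also $F(0)\ge e^{2\pi N'\rho}/4$, and $F\le1$ for $\rho\le|x|\le1/2$.

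Take $g\propto\prod_jF(x_j)$ with mean $a$. Let $\nu$ be its restriction to $[-\rho,\rho]^d$, which contains at most $m$ voxels. Since $N'\rho\ge c(mL/p)^{1/d}$ and $N'\le n$,
$$
\|\mu\|_1\le4ad(2N'+1)e^{-2\pi N'\rho}\le a/n .
$$
The claim follows from (S.1) and (S.3). ∎

## S3 Proof of Theorem 1

### Proof of Part (i)

In the submodel, $\gamma=-\mathcal E$ and $\mathcal E=\langle1,\beta\rangle$, so it suffices to treat $\mathcal E$. Put
$$
h=(mL)^{-1/d},\qquad w^2=Lh^{2r}/m .
$$
The first lemma uses local polynomial reproduction on a graded mesh, as in DeVore and Ron (2010).

**Lemma 1.** *There is a constant $m_0$ with the following property. If $m\ge m_0$ and $p\ge C_0mL$, there exist:*

- *a function $f\ge0$ with $1/2\le\langle f,1\rangle\le1$, supported on at most $m/200$ disjoint cubes $Q$;*
- *a set $T$ of at most $m/2$ voxels;*
- *for each voxel $x$ in these cubes, a function $D_x$ with $\|D_x\|_1\le C$ and $\delta_x-D_x$ supported on $T$.*

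*With $\pi_Q=\langle f,1_Q\rangle$ and $f^\perp=f-\Pi f$, they satisfy $\pi_Q\le C/m$ and, for all $\phi$ and $\omega$,*
$$
\sum_Q\pi_Q^2\max_{x\in Q}|\langle D_x,\phi\rangle|^2\le Cw^2\|\phi\|_{(r)}^2,\qquad \|f^\perp\|_*\le Cw, \tag{S.4}
$$
$$
\sum_Q\pi_Q\max_{x\in Q}|\langle D_x,e_\omega\rangle|+|\langle f^\perp,e_\omega\rangle|\le Ch^r|\omega|^r. \tag{S.5}
$$

*Proof.* Fix an integer $A\ge2r+2d$ and put $N'=1+\lfloor N/(A\sqrt d)\rfloor$. Let $f_0$ be the Jackson kernel $\prod_j(\sin\pi N'x_j/\sin\pi x_j)^{2A}$, normalized to have mean one. Then $f_0\in\mathcal V_L$ and $0\le f_0(x)\le CL(1+N|x|)^{-A}$ on $[-1/2,1/2)^d$.

Let $b$ be the least power of two exceeding $r$, and let $H_0$ be the power of two in $(1/(4N),1/(2N)]$. Let $J$ be the largest integer with $2^{(J+1)d+1}\le m/(200b^d)$. Thus $2^{-J}H_0\asymp h$.

For $0\le j<J$ with $2^jH_0\le1/2$, put $O_j=[-2^jH_0,2^jH_0)^d$, and let $O_{-1}=\emptyset$. Tile $O_j\setminus O_{j-1}$ by dyadic cubes of side $h_Q=4^j2^{-J}H_0$. There are at most $\sum_j2^{(J+1-j)d}\le m/(200b^d)$ cubes. Let $f$ be $f_0$ restricted to their union. The decay of $f_0$ gives, for $0\le t\le r$,
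$$
\pi_Qh_Q^t\le CL2^{-jA}(4^jh)^{d+t}\le Ch^t/m . \tag{S.6}
$$

It also gives $\|f_0-f\|_1\le C2^{-J(A-d)}\le Cm^{-2r/d-1}$, and hence $\|f_0-f\|^2\le CLm^{-2r/d-1}$. So $\langle f,1\rangle\ge1/2$ when $m_0$ is large. Both bounds on $f^\perp=(I-\Pi)(f-f_0)$ follow, because its frequencies exceed $N$.

Place in each cube a tensor grid of $b^d$ nodes with spacing $h_Q/b$. The nodes are voxels when $C_0$ is large, and they form $T$. For $x\in Q$, define $\langle\phi,D_x\rangle$ to be $\phi(x)$ minus the value at $x$ of its tensor Lagrange interpolant on these nodes. Then $\|D_x\|_1\le C$, and $D_x$ annihilates polynomials of degree below $b$. By Taylor's formula,
$$
|\langle D_x,e_\omega\rangle|\le C\min\{1,(h_Q|\omega|)^b\}\le C(h_Q|\omega|)^r .
$$
With (S.6) at $t=r$, this proves (S.5).

Extend $\phi$ to the torus by its Fourier series. The Bramble–Hilbert lemma, valid also for fractional $r$ (Dupont and Scott, 1980), and Sobolev embedding give a polynomial of degree below $r$ that is uniformly within $Ch_Q^{r-d/2}|\phi|_{H^r(Q)}$ of $\phi$ on $Q$. Here $|\cdot|_{H^r(Q)}$ is the Sobolev seminorm. Thus $|\langle D_x,\phi\rangle|\le Ch_Q^{r-d/2}|\phi|_{H^r(Q)}$. The cubes are disjoint, so $\sum_Q|\phi|_{H^r(Q)}^2\le C\|\phi\|_{(r)}^2$. Now (S.6) at $t=r-d/2$ proves (S.4), since $h^{r-d/2}/m=w$. ∎

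Let $x_Q$ be independent voxels, drawn from $Q$ with probabilities proportional to $f$, and put $\bar D=\sum_Q\pi_Q\mathbb ED_{x_Q}$. Since $f=\sum_Q\pi_Q\mathbb E\delta_{x_Q}$, the function $f-\bar D$ is supported on $T$. For a small constant $c_1$, set
$$
a=c_1(\psi_n\wedge1),\qquad \Lambda=na^2mw^2\le c_1^2W(m).
$$
We construct two priors whose NIEs differ by at least $ca$.

**Case 1: $m<m_0$ or $m/\log(em)\le\ell+\sqrt{m\ell}$.** Here $m\le C\ell^2$ and $\Lambda\le Cc_1^2(\ell+\sqrt{m\ell})$.

If $m<m_0$, take $\nu=a\delta_0$ and $g=\Pi\nu$. Otherwise take
$$
g=a\Pi f,\qquad \nu=a\Big(f-\bar D+\sum_Q\pi_QD_{x_Q}\Big),
$$
so that $\mu=af^\perp+a\sum_Q\pi_Q(D_{x_Q}-\mathbb ED_{x_Q})$. In both constructions $\nu$ is $m$-sparse, the pair is admissible, and
$$
n\|\mu\|_*^2\le C\Lambda,\qquad |\langle\mu,e_\omega\rangle|\le Cah^r|\omega|^r. \tag{S.7}
$$
For the single spike this is direct, since $h\asymp1/N$. Otherwise it follows from (S.4), the Cauchy–Schwarz inequality and (S.5).

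Translate the pair by a uniformly random voxel, which leaves the NIE unchanged. Compare the resulting prior with $(0,0)$, taking $v=1$ throughout. Let $\mu,\mu'$ be independent draws and put $F=n\langle\mu,\mu'\rangle_*$. Averaging over the translation, Parseval's identity and (S.7) give
$$
\mathbb EF^2\le Cna^2h^{2r}\Lambda=C\Lambda^2/L .
$$

We claim that $\mathbb Ee^{4|F|}\le2L^{Cc_1^2}$. If $m<m_0$ or $m\le\ell$, this follows from $|F|\le C\Lambda$. Otherwise, condition on $\mu'$ and the translation. Then $F=n\langle\mu,\phi\rangle$ with $\mu$ untranslated and $n\|\phi\|_{(r)}^2\le C\Lambda$. By (S.4), $F$ is a constant of size at most $C\Lambda/\sqrt m$ plus independent centered terms whose squared ranges sum to at most $C\Lambda^2/m$. Hoeffding's lemma proves the claim, since $\Lambda/\sqrt m\le Cc_1^2\sqrt\ell$.

By Mehler's formula, the likelihood ratio of one subject is
$$
\sum_{j\ge0}\|\mu\|_*^j\,\mathrm h_j(\langle R\mu,M^0\rangle/\|\mu\|_*)\,\mathrm h_j(Y),
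$$
where $\mathrm h_j$ are the orthonormal Hermite polynomials. The product of two such ratios has null mean $(1-\langle\mu,\mu'\rangle_*)^{-1}$. Since $|F|\le n/4$, the chi-squared divergence of the mixture is
$$
\mathbb E(1-F/n)^{-n}-1\le2\mathbb E|F|e^{2|F|}\le2(\mathbb EF^2\,\mathbb Ee^{4|F|})^{1/2}\le Cc_1^2\ell^{3/2}L^{-1/2+Cc_1^2}.
$$
For small $c_1$ this is below $1/9$, uniformly in $L$, and Le Cam's bound applies.

**Case 2: $m\ge m_0$ and $W(m)\le2m/\log(em)$.** We match moments, as in Lepski, Nemirovski and Spokoiny (1999), but apply the matching to Poisson intensities.

Let $J=\lceil\log(100m)\rceil$. Bernstein's inequality states that $|u'(0)|\le J\sup_{[-1,1]}|u|$ for polynomials $u$ of degree at most $J$. By the Hahn–Banach theorem, there is a signed measure $\Delta$ on $[-1,1]$, with total variation norm at most $J$, such that $\int u\,d\Delta=u'(0)$ for all such $u$. Antisymmetrizing, we may take $\Delta$ odd. Let $\Delta_1$ and $\Delta_0$ be its positive and negative parts.

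For $\iota=0,1$, draw independently in each cube a Poisson process of points $(x,t)$ with intensity $\mathrm{Law}(x_Q)\otimes\Delta_\iota/J$. Let $S_\iota$ be the sum of $t\,aJ\pi_QD_x$ over all points. Then $\mathbb ES_1=-\mathbb ES_0=a\bar D/2$. The two priors are
$$
(g,\nu)=(0,S_0)\qquad\text{and}\qquad(g,\nu)=\big(a\Pi f,\ S_1+a(f-\bar D)\big).
$$

The expected number of points is at most $m/200$, so $\nu$ is $m$-sparse with probability at least $0.99$. Also
$$
\mathbb E\|S_\iota-\mathbb ES_\iota\|_K^2\le Ca^2J^2\sum_Q\pi_Q^2\le Ca^2 .
$$
For small $c_1$, each pair is therefore sparse and admissible with probability at least $0.98$. The law (S.2) with $\varsigma^2=1/2$ is defined for every $\mu$. Conditioning the priors on these events changes the distance between the mixtures by at most $0.04$.

The two values of $\mu$ are $S_0$ and $S_1-a\bar D+af^\perp$. By (S.3) and (S.4), dropping $af^\perp$ costs at most $C\sqrt{\Lambda/m}\le Cc_1$. It remains to compare $S_0$ with $S_1-a\bar D$.

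Given the images, $\sqrt2\,\mathbf Y$ is a standard normal vector, with density $\varphi$, plus a linear function $y(\mu)$. Put $y_x=y(aJ\pi_QD_x)$ for $x\in Q$. For $0\le\theta\le1$, let $S_\theta$ use the intensity $(1-\theta)\Delta_0+\theta\Delta_1$, and let $\rho_\theta$ be the law of $y(S_\theta-\theta a\bar D)$. Differentiating the compound Poisson series gives
$$
\partial_\theta(\rho_\theta*\varphi)=\rho_\theta*\sum_Q\frac1J\,\mathbb E_{x_Q}\!\int\big\{\varphi(\cdot-ty_{x_Q})-\varphi+t\,y_{x_Q}\!\cdot\nabla\varphi\big\}\,\Delta(dt).
$$
The Taylor polynomial of degree $J$ of the integrand contains only $t^2,\dots,t^J$, and $\Delta$ annihilates these. The remainder has $L^1$ norm at most $|y_{x_Q}|^{J+1}/\sqrt{(J+1)!}$, because the $j$th derivative of $\varphi$ in a unit direction has $L^1$ norm at most $\sqrt{j!}$.

By (S.4), $n\|aJ\pi_QD_x\|_*^2\le CJ^2\Lambda/m\le Cc_1^2J$. So $|y_x|^2$ is at most $Cc_1^2J/n$ times a $\chi_n^2$ variable. Moreover $\mathbb E(\chi_n^2)^{(J+1)/2}\le(n+2J)^{(J+1)/2}$, and $J\le Cn$ because $m\le n$. Integrating over $\theta$ and the images bounds the distance by
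$$
m\,\frac{(Cc_1^2J)^{(J+1)/2}}{\sqrt{(J+1)!}}\le me^{-J}\le0.01
$$
for small $c_1$. The total distance is below $1/3$, which proves Part (i). ∎

### Proof of Part (ii)

Constants may now depend on $\delta$, except for $C_0$ and the constant $C_*$ that fixes $H$.

**Step 1: the Gaussian reduction.** An orthogonal change of coordinates turns the residuals into $n'$ independent centered copies of $(M,Y)$. Their cross-covariance is $\Sigma\beta+K\nu$. Condition on the outcomes. Then
$$
Z=g+\tilde\nu+G,\qquad g=(\widehat v/v)R^{-1}\beta\in\mathcal V_L,\qquad\tilde\nu=(\widehat v/v)\nu .
$$
Here $G$ is centered Gaussian, with covariance $\varepsilon^2K^{-2}\Sigma$ minus a positive semidefinite operator of rank at most one.

We work on the event $|\widehat v/v-1|\le C/\sqrt n$, which has probability at least $1-\delta/5$. On it, $\varepsilon\le C/\sqrt n$. Defining $t_k$ by its formula for every integer $k\ge1$, we get
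$$
t_m\le CL\psi_n,\qquad t_k/k\ \text{is increasing},\qquad t_{jk}\le j^{r/d+1/2}t_k . \tag{S.8}
$$
We also use $\sigma_M^2\|\beta\|^2\le v\le1$.

Consider the cells of side $h$ in one block. Difference quotients of order $t$ of $\phi_j$ are bounded by $Ch^{-d-t}$, and their supports have bounded overlap. Hence
$$
\Big\|\sum_ja_j\phi_j\Big\|_{(t)}^2\le Ch^{-d-2t}\sum_ja_j^2
$$
for $t=0$ and $t=\lceil r\rceil$, and so for $t=r$ by Hölder's inequality. The same argument gives $\|\chi_Be_\omega\|_{(r)}^2\le CH^{d-2r}$ for $|\omega|\le N$.

Since $\langle\phi,K^{-2}\Sigma\phi\rangle\le C\|\phi\|_{(r)}^2$, the matrix $(\varepsilon^2\langle\phi_j,K^{-2}\Sigma\phi_{j'}\rangle)_{j,j'}$ has norm at most
$$
s_k^2:=C\varepsilon^2(kL)^{2r/d+1}=c_2t_k^2\,k/W(k)\le c_2t_k^2\log(ek). \tag{S.9}
$$
The constant $c_2=C/C_1^2$ can be made as small as we wish. Thus the vector of cell noises $G_j=\langle G,\phi_j\rangle$ has covariance at most $s_k^2I$. Its variances are $\sigma_k^2-d_j$, where $d_j\ge0$. Because the correction has rank at most one, $\sum_jd_j\le s_k^2$.

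**Step 2: noise events.** Within a block and level, identify each image with its vector of cell values. Write $\langle\cdot,\cdot\rangle_k$ and $\|\cdot\|_k$ for the inner product and norm averaged over cells, and use a bar for the mean. Write $\nu_j=\langle\tilde\nu,\phi_j\rangle$ and $b=\|(\nu_j-\bar\nu)_j\|_k$.

At level $k=2^{ld}$, collect the cells into $2^{\lfloor l/2\rfloor d}$ congruent subcubes, called groups. Each group has at least $\sqrt k$ cells and side at most $2k^{-1/(2d)}H$. Let $\mathsf P$ average within groups.

By Gaussian concentration and the quadratic-form tail bound of Laurent and Massart (2000), with probability at least $1-5e^{-x}$,
$$
\begin{gathered}
\big|\|G\|_k^2-\sigma_k^2\big|\le s_k^2(1+2\sqrt{kx}+2x)/k,\qquad
\|\mathsf PG\|_k\le s_k(k^{-1/4}+\sqrt{2x/k}),\\
|\langle\nu-\bar\nu,G\rangle_k|\le s_kb\sqrt{2x/k}.
\end{gathered}
$$
Take $x=C(\ell+\log k)$, so that $\sqrt{kx}+x\le CW(k)$. Choose $c_2$ small and take a union bound. With probability at least $1-\delta/5$, all blocks and levels satisfy, for $\rho=t_k/20$,
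$$
\big|\|G\|_k^2-\sigma_k^2\big|\le\rho^2,\quad\|\mathsf PG\|_k\le\rho,\quad|\langle\nu-\bar\nu,G\rangle_k|\le\rho b,\quad k^{-1/(2d)}\|G\|_k\le2\rho. \tag{S.10}
$$
The last bound follows from the first and (S.9).

For a step size $t$ and its level $k$, put $A=\exp\{\sigma_k^2/(2t^2)\}$. By (S.9), $A\le2k^{1/(8d)}$. Call $t$ *bad* for $B$ if some group $\mathcal G$ has
$$
\Big|\,|\mathcal G|^{-1}\sum_{j\in\mathcal G}e^{\mathrm i\nu_j/t}(Ae^{\mathrm iG_j/t}-1)\Big|>0.1 .
$$
The expectation of this average has modulus at most $As_k^2/(2t^2\sqrt k)\le0.05$. As a function of a standard normal vector, its squared Lipschitz constant is at most $A^2s_k^2/(t^2\sqrt k)\le Ck^{-1/8}(t_k/t)^2$. Gaussian concentration and (S.8) give
$$
\Pr(t\text{ is bad for }B)\le4\sqrt k\exp\{-ck^{1/8}(t/t_k)^2\}\le C(t_1/t)^2 .
$$

Let $m_B$ be the number of spikes in $B$. If $m_B=0$, put $E_B=t_1$. Otherwise, let $k_B$ be the least level that is at least $20m_B$. It exists because $p\ge C_0mL$. Put
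$$
E_B=t_{k_B}+\sum_{t\text{ bad for }B}t .
$$
Then $\mathbb EE_B\le Ct_{m_B}$. By (S.8) and Markov's inequality, with probability at least $1-\delta/5$,
$$
\sum_{B:\,m_B\ge1}E_B\le Ct_m\le CL\psi_n. \tag{S.11}
$$

**Step 3: the local estimate.** The next lemma holds simultaneously for all $u$, so it applies to data-dependent iterates.

**Lemma 2.** *On the event (S.10), every block $B$ and every smooth $u$ satisfy*
$$
\sup_B|u-\theta_B(u+\tilde\nu+G)|\le9\max(E_B,20\,\Omega),\qquad \Omega=\sqrt d\,H\sup_B|\nabla u| .
$$

*Proof.* Let $u_0$ be any value of $u$ on $B$, and put $t^*=\max(E_B,20\Omega)$. We claim that a step with $t\ge t^*$ turns $|\theta-u_0|\le2t$ into $|\theta-u_0|\le t$. At such a step, $\Omega,\rho\le t/20$, and at most $k/20$ of the $\nu_j$ are nonzero.

The function $u$ varies by at most $\Omega$ on $B$, and by at most $2k^{-1/(2d)}\Omega$ on a group. Splitting $u-\bar u$ with $\mathsf P$ and using (S.10) gives $|\langle u-\bar u,G\rangle_k|\le5\Omega\rho$. Also $|\bar G|\le\rho$. Expanding the square for $z=u+\tilde\nu+G$, we get
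$$
\big|\|z-\bar z\|_k^2-\sigma_k^2-b^2\big|\le2b(\Omega+\rho)+\Omega^2+10\Omega\rho+2\rho^2\le bt/5+t^2/20. \tag{S.12}
$$

Suppose the step moves toward $\bar z$. Then (S.12) gives $b^2\le0.3t^2+bt/5$, so $b\le t$. Sparsity and the Cauchy–Schwarz inequality give $\bar\nu^2\le(b^2+\bar\nu^2)/20$. Hence $|\bar z-u_0|\le\Omega+t/\sqrt{19}+\rho\le t$. Since $|\bar z-\theta|\le3t<\pi t$, the new value is $\bar z$.

Suppose instead that the step uses the phase. By (S.12), $b>0$. Thus $m_B\ge1$, and $t\ge E_B$ is not bad. In the average $k^{-1}A\sum_je^{\mathrm iz_j/t}$, make four successive replacements: $u_j$ by one value of $u$ per group, $Ae^{\mathrm iG_j/t}$ by one, $\nu_j$ by zero, and the group values by $u_0$. This gives
$$
\Big|\frac Ak\sum_je^{\mathrm iz_j/t}-e^{\mathrm iu_0/t}\Big|\le\frac{2Ak^{-1/(2d)}\Omega}t+0.1+0.1+\frac \Omega t\le0.45 .
$$
The phase error is below $1/2$. Since $2+1/2<\pi$, no wrapping occurs, and the new value is within $t/2$ of $u_0$. This proves the claim.

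At the finest level, at least $70\%$ of the voxels have $\nu_j=0$ and $|G_j|\le2\|G\|_{\bar k}\le\bar t$. So the initial median is within $\Omega+\bar t$ of $u_0$. Every step moves $\theta$ by at most $\pi t$.

If $\bar t<t^*$, the final error is at most $\Omega+(1+2\pi)\bar t\le9t^*$. Otherwise, the claim applies inductively down to a step with $t^*\le t<2t^*$. The later steps move $\theta$ by at most $\pi t$ in total, so the error is at most $(1+\pi)t\le9t^*$. ∎

**Step 4: contraction of Stage 1.** View $u=g-\widehat g$ as a trigonometric polynomial. Since $P\ge3N$ for large $C_0$, we have $Vg=g$. An iteration therefore replaces $u$ by $V(u-\sum_B\theta_B1_B)$.

By Poisson summation, the kernel of $V$ and $N^{-1}$ times its gradient are bounded by $CN^d(1+N|x|)^{-d-1}$. Put $U_B=\sup_B(|u|+N^{-1}|\nabla u|)$. Lemma 2 gives, coordinatewise,
$$
U^{\rm new}\le\mathsf A\,(180\sqrt d\,HN\,U+9E),\qquad \mathsf A_{BB'}=C(HN)^d\{1+N\operatorname{dist}(B,B')\}^{-d-1}.
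$$
The matrix $\mathsf A$ is symmetric. Whenever $HN\le1$, its row sums are bounded by a constant $C_*\ge1$ that depends only on $d$ and $\Psi$. Fix $H$ as the largest power of two with $360\sqrt d\,C_*HN\le1$. The matrix multiplying $U$ then has row and column sums at most $1/2$.

Initially, $\max_BU_B\le C\sqrt L\|g\|\le CL^{r/d+1/2}\widehat v/\sqrt v\le C\sqrt n\,t_1$. After $\lceil\log_2n\rceil$ iterations, summing the geometric series and using (S.11) gives numbers $E_B'\ge0$ with
$$
\sup_B|g-\widehat g|\le Ct_1+E_B',\qquad\sum_BE_B'\le CL\psi_n. \tag{S.13}
$$

**Step 5: Stage 2 and the mediation effects.** Put
$$
\eth_B=w_B-\Pi R(\chi_B\tilde\nu)=\Pi R\{\chi_B(g-\widehat g)\}+\Pi R(\chi_BG).
$$
The eigenvalues of $R$ have bounded sum of squares. By Step 1, $\mathbb E\|\Pi R(\chi_BG)\|^2\le C\varepsilon^2L^{2r/d-1}$. By Gaussian concentration, with probability at least $1-\delta/5$, all these norms are at most $C\varepsilon L^{r/d-1/2}\sqrt\ell\le Ct_1/L$. Together with (S.1) and (S.13), this gives
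$$
\|\eth_B\|\le\frac CL\Big(t_1+\sum_{B'\subset3B}E'_{B'}\Big).
$$
For large $C_2$, it follows that $\sum_B(\|\eth_B\|-\vartheta)_+\le C\psi_n$.

If $\chi_B\tilde\nu=0$, the thresholded term in (2) has norm $(\|\eth_B\|-\vartheta)_+$. There are at most $3^dm$ other blocks. For each of them, the thresholded term is within $2\vartheta+(\|\eth_B\|-\vartheta)_+$ of $\Pi R(\chi_B\tilde\nu)$. Also
$$
\Pi RZ=(\widehat v/v)\beta+\sum_B\Pi R(\chi_B\tilde\nu)+\Pi RG .
$$
Projection onto a ball containing $\beta$ cannot increase the error, so
$$
\|\widehat\beta-\beta\|\le|\widehat v/v-1|\,\|\beta\|+\|\Pi RG\|+2\cdot3^dm\vartheta+C\psi_n .
$$
Here $m\vartheta\le C_2t_m/L\le C\psi_n$, and $\mathbb E\|\Pi RG\|^2\le\varepsilon^2L/\sigma_M^2$.

By Assumption 1(ii), $\mathbb E\|\widehat\alpha-\Pi\alpha\|^2\le CL/n$. The least squares coefficient of $\mathbf X$ for the outcome is unbiased for $\gamma+\mathcal E$, with variance at most $C/n$. Since $\sqrt{L/n}\le\psi_n$, Markov's inequality bounds these two errors and $\|\Pi RG\|$ by $C\psi_n$, outside a further event of probability $\delta/5$. Finally,
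$$
|\widehat{\mathcal E}-\mathcal E|\le\|\widehat\beta-\beta\|+\|\widehat\alpha-\Pi\alpha\|/\sigma_M .
$$
All three errors in the theorem are therefore at most $C\psi_n$ with probability at least $1-\delta$. On the same event they are at most $C$, because $\widehat\alpha$ and $\widehat\beta$ lie in bounded balls and the total effect is estimated to within $C/\sqrt n$. ∎
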